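# When Do Bandlimited Random Weights Destroy Universality?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a depth-2 network with hidden weights and biases drawn from a bounded range fails to be a universal approximator in $L^p(P)$. For a compactly supported input distribution $P$, it is classical that only locally polynomial activations can fail. We prove that for general $P$, in every dimension, there are exactly two further obstructions. Activations with compact spectrum can fail once the tail of $P$ has a convergent logarithmic integral. Activations that are annihilated by a *fractional Laplacian* near the bias range can fail once the tail obeys a power law. For regular distributions these failures always occur. The second class contains continuous monotone sigmoids: for one of them, with Cauchy inputs, we exhibit a nonzero bounded target orthogonal to every bandlimited network. The proof classifies all measures whose ridgelet transform vanishes on the parameter domain.

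## 1 Introduction

Freezing a randomly drawn hidden layer reduces training to linear regression, and the parameters are usually drawn from a bounded range. We consider networks $g_d(x)=\sum_{j=1}^d c_j\sigma(a_j\cdot x-b_j)$ on $\mathbb R^m$, built in two steps.

- **Step I.** Draw $(a_j,b_j)$ independently from a distribution $Q$ on $V=\{(a,b):|a|\le\lambda,\ |b|\le\kappa\}$, where $\lambda,\kappa>0$.
- **Step II.** Choose the $c_j$, without constraint, to minimize $\|f-g_d\|_{L^p(P)}$.

The minimal error decreases, as $d\to\infty$, to an *error floor* $\mathcal E(f)$. We call the network *universal* if $\mathcal E(f)=0$ for all $f\in L^p(P)$.

Li et al. (2023) call such networks *bandlimited*. By analogy with signal processing, they argue that the part of the ridgelet spectrum outside $V$ creates a positive floor. They set up the ridgelet transform for a general input measure $P$, and then specialize to a compact domain. On a compact domain, however, there is no floor unless $\sigma$ is locally a polynomial (Hornik, 1993; see Section 4). This leaves a basic question: **for which activations and which input distributions does bandlimiting really destroy universality?**

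The answer involves three classes of activations.

- **(Pol)** $\sigma$ is a polynomial on a neighborhood of $[-\kappa,\kappa]$.
- **(Band)** The Fourier transform of $\sigma$ has compact support.
- **(Frac)** $(-d^2/dt^2)^{s/2}\sigma=0$ on a neighborhood of $[-\kappa,\kappa]$, for some real $s>k$.

Here $k$ is the growth exponent of $\sigma$ in (A1) below, so $k=0$ for bounded activations. Class (Pol) is the part of (Frac) in which $s$ is an even integer.

**Main Theorem (simplified).** *Let $P$ be regular (Definition 3). In every dimension, for every $\lambda>0$ and $1\le p<\infty$, the non-universal activations are exactly the following.*

| Tail of $P$ | Examples | Non-universal activations |
|---|---|---|
| light | uniform on the unit ball, Gaussian, Laplace | (Pol) |
| intermediate | stretched exponential or log-normal tails | (Pol), (Band) |
| power law | Cauchy, Student | (Pol), (Band), (Frac) |

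*Every activation not listed is universal, whether or not $P$ is regular.*

**Additional remarks.** The failures are caused by the bounded range and not by randomness: they persist if the hidden parameters are trained within $V$. The positive assertions in the last two rows are beyond the reach of the usual proof, which extracts polynomials from the network. For these distributions, polynomials need not be dense in $L^p(P)$, and need not even belong to it.

**Notation.** We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $I=(-\kappa,\kappa)$, $D=-i\,d/dt$ and $\widehat\mu(\xi)=\int e^{-i\xi\cdot x}d\mu(x)$. The space of smooth functions with compact support in $J$ is $\mathcal D(J)$, and $p'$ is the exponent conjugate to $p$. Statements that $\sigma$ is polynomial or analytic are meant up to null sets. Function spaces are complex. We assume throughout:

- **(A1)** $\sigma:\mathbb R\to\mathbb R$ is Borel, is not a.e. zero on $I$, and satisfies $|\sigma(t)|\le C\langle t\rangle^k$ for some $k\ge0$.
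- **(A2)** $1\le p<\infty$, and $P$ is a probability measure with $\int\langle x\rangle^{pk}dP<\infty$.
- **(A3)** $Q$ is equivalent to Lebesgue measure on $V$.

## 2 Ridgelet Transform and Homogeneous Multipliers

This section reduces the question to a uniqueness problem. Its propositions are elementary and are proved in Appendix A.

### 2.1 Ridgelet Transform of a Measure

Let $\mathcal M_k$ be the space of complex measures with $\int\langle x\rangle^kd|\mu|<\infty$.

**Definition 1.** The *ridgelet transform* of $\mu\in\mathcal M_k$ is
$$R[\mu](a,b)=\int\sigma(a\cdot x-b)\,d\mu(x).$$
We call $\mu$ *invisible* if $R[\mu]=0$ a.e. on $V$.

**Proposition 1 (Duality).** *Almost surely, for all $f\in L^p(P)$,*
$$\mathcal E(f)=\sup\Big\{\Big|\int fh\,dP\Big|:\ \|h\|_{L^{p'}(P)}\le1,\ hP\text{ is invisible}\Big\}.$$

Let $\mathcal A$ be the space of Fourier transforms $\widehat\psi$ of functions on $\mathbb R$ with finite norm $\|\widehat\psi\|_{\mathcal A}=\int|\psi|\langle t\rangle^kdt$. The activation defines a bounded functional
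$$\ell(\widehat\psi)=\int\sigma\psi\,dt$$
on $\mathcal A$. As a distribution, $\ell=(2\pi)^{-1}\widehat\sigma(-\,\cdot)$. The variable inside $\ell(\cdot)$ is always $\omega$. We fix an integer $n>k+1$. Integration by parts gives
$$\|F\|_{\mathcal A}\le C\sum_{j=0}^n\|F^{(j)}\|_{L^1}.\tag{1}$$

**Proposition 2 (Fourier slice form).** *A measure $\mu\in\mathcal M_k$ is invisible if and only if*
$$\ell\big(\widehat\varphi(\omega)\,\widehat\mu(\omega a)\big)=0\qquad\text{for all }\varphi\in\mathcal D(I),\ |a|\le\lambda.\tag{2}$$
*In particular, $\mu$ is invisible if and only if its image $\mu_u$ under $x\mapsto u\cdot x$ is invisible in dimension one, for every unit vector $u$.*

### 2.2 Homogeneous Multipliers

**Definition 2.** A *multiplier* is a function $\chi(\omega)=|\omega|^s(\operatorname{sgn}\omega)^\epsilon$ with $s\in\mathbb C$ and $\epsilon\in\{0,1\}$. It is *local* if $\chi=\omega^j$ for an integer $j\ge0$. It is *allowed* if it is local or $\operatorname{Re}s>k$.

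Multipliers satisfy $\chi(a\omega)=\chi(a)\chi(\omega)$. For $\operatorname{Re}s>0$, the operator $\chi(D)$ is convolution with a homogeneous distribution, which away from the origin equals
$$c_\chi(\operatorname{sgn}t)^\epsilon|t|^{-1-s}.\tag{3}$$
Here $c_\chi=0$ exactly when $\chi$ is local. Thus, for allowed $\chi$ and Schwartz $\varphi$, we have $\chi\widehat\varphi\in\mathcal A$, and
$$\langle\chi(D)\sigma,\varphi\rangle=\chi(-1)\,\ell(\chi\widehat\varphi)$$
defines a tempered distribution. The operator in (Frac) is $|D|^s$ in this sense. If $\chi(D)\sigma$ vanishes on all of $\mathbb R$, then $\widehat\sigma$ is supported at $0$, so $\sigma$ is a polynomial.

### 2.3 Two Sources of Invisibility

**Proposition 3.** *Let $m=1$ and $\mu\in\mathcal M_k$. Each of the following implies that $\mu$ is invisible.*

*(a) For some $\Omega>0$, $\operatorname{supp}\widehat\sigma\subset[-\Omega,\Omega]$ and $\widehat\mu=0$ on $[-\lambda\Omega,\lambda\Omega]$.*

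*(b) $\widehat\mu=\chi\widehat\mu_0$, where $\chi$ is allowed, $\mu_0$ is a distribution supported in $[-r,r]$, and $\chi(D)\sigma=0$ on $(-\kappa-\lambda r,\kappa+\lambda r)$.*

In (a), the measure and the neurons have disjoint spectra. In (b), they have disjoint supports once $\chi(D)$ is moved from the measure to the neurons. A nonlocal $\chi$ forces $\mu$ to have a power tail, by (3). This is why the fractional case is never seen on compact domains.

### 2.4 Proof Idea Behind Main Theorem

The task is to show that there is no third source. In the variable $\log|\omega|$, condition (2) is a system of convolution equations on a half-line. Their symbols are $s\mapsto\ell(|\omega|^s\widehat\varphi)$ and the odd counterparts.

A common zero of the symbols is a multiplier that annihilates $\sigma$ on $I$, and this leads to (b). If there is no common zero, a nonzero solution forces each symbol to have few zeros and a convergent logarithmic integral. For a well-chosen $\varphi$, the symbol then has exponential type. This means that $\widehat\sigma$ has compact support, which leads to (a).

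## 3 Main Results

We first classify the invisible measures on the line. By Propositions 1 and 2, this describes the error floor for every $P$ in every dimension.

**Theorem 1.** *Let $m=1$, let $\sigma$ be non-polynomial, and let $0\ne\mu\in\mathcal M_k$.*

*(i) Suppose that no allowed $\chi$ satisfies $\chi(D)\sigma=0$ on $I$. Then $\mu$ is invisible if and only if $\Omega:=\sup\{|\omega|:\omega\in\operatorname{supp}\widehat\sigma\}$ is finite and $\widehat\mu=0$ on $[-\lambda\Omega,\lambda\Omega]$.*

*(ii) Suppose that $\chi_0(D)\sigma=0$ on $I$ for an allowed $\chi_0$. Let $(-L,L)$ be the largest symmetric open interval on which it vanishes, and put $r=(L-\kappa)/\lambda$. Then $\mu$ is invisible if and only if $\widehat\mu=\chi\widehat\mu_0$, where*

- *$\mu_0$ is a distribution supported in $[-r,r]$ with $\widehat\mu_0(0)\ne0$;*
- *$\chi=\omega^j\chi_0$ for some $j\in\mathbb Z$, $\chi$ is allowed, and $\chi(D)\sigma=0$ on $(-L,L)$.*

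The next theorem identifies individual targets that cannot be approximated.

**Theorem 2.** *Suppose that $P\ge c\langle x\rangle^{-N}dx$ for some $c,N>0$, and that $\mathcal E(f)=0$.*

*(i) If $\operatorname{supp}\widehat\sigma\subset[-\Omega,\Omega]$ with $\Omega>0$, then $\widehat f$ is supported in $\{|\xi|\le\lambda\Omega\}$.*

*(ii) If $|D|^s\sigma=0$ on $(-L,L)$, with $s>k$ and $L>\kappa$, then $(-\Delta)^{s/2+j}f=0$ on $\{|x|<(L-\kappa)/\lambda\}$ for all large integers $j$.*

*Consequently, if $\sigma$ is in (Band) or (Frac) but not in (Pol), every target that vanishes near the origin, and is not Lebesgue-a.e. zero, has a positive error floor.*

To state the classification, put $T(\rho)=P(|x|>\rho)$.

**Definition 3.** The tail of $P$ is

- *light* if $\int_1^\infty\rho^{-2}\log T(\rho)\,d\rho=-\infty$;
- *power law* if $T(\rho)\ge\rho^{-N}$ for some $N$ and all large $\rho$;
- *intermediate* otherwise.

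We call $P$ *regular* if $P\ne\delta_0$ and $P\ge c\langle x\rangle^{-N}T(N|x|)^N\,dx$ for some $c,N>0$.

Regularity asks that the density be not much smaller than the tail. It holds for the uniform distribution on a bounded neighborhood of the origin, for nondegenerate Gaussian and Student distributions, and for densities proportional to $e^{-|x|^\alpha}$ or $e^{-\log^2\langle x\rangle}$.

**Theorem 3 (Main Theorem).** *Under (A1)–(A3), the network is almost surely universal unless one of the following holds:*

1. *$\sigma$ is in (Pol);*
2. *$\sigma$ is in (Band), and the tail of $P$ is not light;*
3. *$\sigma$ is in (Frac), and the tail of $P$ is power law.*

*Conversely, suppose that $P$ is regular and one of these holds. Then there is a nonzero $h\in L^\infty(P)$ with $\int h(x)\sigma(a\cdot x-b)\,dP=0$ for every $(a,b)\in V$. In particular, the network is not universal.*

**Corollary 1.** *The network is almost surely universal, for every $P$ satisfying (A2) and all $\lambda>0$, in each of the following cases:*

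*(i) $\sigma$ is not real-analytic on $I$.*

*(ii) $\sigma$ is not in (Band), and it extends holomorphically to a horizontal strip around $\mathbb R$ with the bound $O(\langle z\rangle^k)$.*

Case (i) includes ReLU, ELU, softsign and the step function. Case (ii) includes the logistic sigmoid, tanh, the Gaussian, softplus, GELU and SiLU. It also follows directly by analytic continuation in $b$. All proofs are in Appendix B.

### 3.1 Technical Remarks

**Role of the bandwidth.** For regular $P$, universality does not depend on $\lambda$. It can depend on $\kappa$. For the activations in Theorem 1(ii) and regular power-law inputs, it holds exactly when $\kappa\ge L$.

**Irregular distributions.** Let $\sigma$ be a non-polynomial member of (Band). By Theorem 1(i), the networks have the same closed span as $\{e^{i\xi\cdot x}:|\xi|\le\lambda\Omega\}$. Their universality is therefore the classical exponential type problem (see Poltoratski, 2013), and here $\lambda$ can matter. For example, if $P$ has power-law weights on $\mathbb Z$, periodicity of $\widehat\mu$ shows that universality holds exactly when $\lambda\Omega\ge\pi$.

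**Scope.** Other bias intervals are covered by translating $\sigma$. The symmetry of $V$ under $a\mapsto-a$ is used in the proof. We make no claim about rates in $d$ or the size of the output weights.

## 4 Related Work and Further Remarks

With unrestricted hidden parameters, Hornik (1991) proved universality in $L^p(P)$ for every finite $P$ and every bounded nonconstant activation. Leshno et al. (1993) identified non-polynomiality as the criterion on compact sets. Neufeld and Schmocker (2024) treat non-polynomial activations in weighted spaces on non-compact domains, and Schneider and Probst (2025) treat $L^2(\mathbb R)$. These results on non-compact domains use unbounded parameter sets.

With bounded hidden parameters, the closest results are those of Stinchcombe and White (1990) and Hornik (1993). The latter allows arbitrarily small parameter ranges, provided that $P$ has compact support and $\sigma$ is non-polynomial on the bias range. The first row of our table is essentially this theorem. Recent work on fixed or random hidden layers gives sharp rates on bounded domains (Fu and Wang, 2026; Li, Mao and Xu, 2026). To our knowledge, no earlier classification allows both bounded parameters and unbounded inputs, and the fractional obstruction has not been observed before.

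Theorem 1 of Li et al. (2023) asserts that, on a compact domain and for self-admissible $\sigma$, the squared error is at least the energy of the ridgelet spectrum outside $V$. This cannot hold as stated. For a self-admissible derivative of the Gaussian, the infimum of the error is zero by Hornik (1993). The ridgelet spectrum of a nonzero target, however, is a nonzero real-analytic function, so its energy outside $V$ is positive. Their proof takes the loss to be coercive in the parameter measure, which it is not. We do not use that theorem. Our results show that the phenomenon they propose does occur, and they locate it exactly.

Several tools are borrowed. Proposition 2 is a weak form of the Fourier slice formula of ridgelet analysis (see Sonoda and Murata, 2017). Continuing a one-sided Laplace transform by means of a convolution equation is the method of Carleman (1944). The factorization step in Lemma 1 follows the idea of Ostrovskii's (1985) extension of the Titchmarsh convolution theorem. The moment arguments in Appendices B.3 and B.4 go back to the uniqueness theorem of M. Riesz (1938).

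## 5 Worked Examples

**Example 1 (a monotone sigmoid that fails).** Let $\sigma(t)=\arcsin t$ for $|t|\le1$, and $\sigma(t)=\frac\pi2\operatorname{sgn}t$ otherwise. The Hilbert transform of $\sigma'$ vanishes on $(-1,1)$ and nowhere outside $[-1,1]$. Hence $|D|\sigma=0$ on $(-1,1)$, and $L=1$.

Take $m=1$, $\kappa<1$ and $r=(1-\kappa)/\lambda$, and let $P$ be the standard Cauchy distribution. Then the bounded continuous target
$$f(x)=(1+x^2)\Big(\frac{r^2}2-x^2+|x|\sqrt{(x^2-r^2)_+}\Big)$$
is orthogonal in $L^2(P)$ to every network with hidden parameters in $V$.

This can be checked directly. The function $\Phi(z)=r^2/2-z^2+z\sqrt{z^2-r^2}$ is holomorphic in the upper half-plane and is $O(|z|^{-2})$. On the real line, $\operatorname{Re}\Phi=f/(1+x^2)$, and $\operatorname{Im}\Phi$ is supported in $[-r,r]$. The boundary values of $\arcsin z$ have real part $\sigma$, and their imaginary part vanishes on $[-1,1]$. For $(a,b)\in V$ with $a\ge0$, Cauchy's theorem gives $\int\Phi(x)\arcsin(ax-b)\,dx=0$. Taking real parts,
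$$\int\operatorname{Re}\Phi(x)\,\sigma(ax-b)\,dx=\int\operatorname{Im}\Phi(x)\,\operatorname{Im}\arcsin(ax-b)\,dx=0.$$
The case $a<0$ follows because $f$ is even.

So the best network of every width is zero. By Theorem 3, the same networks are universal for Gaussian and log-normal inputs. They become universal for all inputs when $\kappa\ge1$.

**Example 2 (other exponents).** For $0<\alpha<1$, the function $|D|^{2\alpha}(1-t^2)_+^\alpha$ is constant on $(-1,1)$ (Getoor, 1961). The $C^1$ sigmoid $\int_{-\infty}^t(1-y^2)_+^\alpha\,dy$ therefore belongs to (Frac), with $s=2\alpha+2$, whenever $\kappa<1$.

**Example 3 (self-admissible activations).** Self-admissibility means, up to normalization, that $0<\int|\widehat\sigma|^2|\omega|^{-m}d\omega<\infty$. Both new obstructions occur in this class. For (Band), take $\widehat\sigma\in\mathcal D(\mathbb R\setminus\{0\})$. For (Frac), take the Hilbert transform of a high derivative of a bump function supported outside $[-\kappa,\kappa]$.

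## 6 Conclusion and Discussion

For regular inputs, the universality of a bandlimited network is decided by the activation, the bias range and the tail of the input distribution. Polynomials are the integer-order members of a continuous family of exceptional activations, and power-law inputs reveal the whole family. Apart from this family, only activations with compact spectrum can fail. Approximation rates for heavy-tailed inputs, and parameter domains that are not symmetric in $a$, remain to be studied.

## Appendix A. Background and Proofs for Propositions

### A.1 Background

Besides standard Fourier and complex analysis, we use three classical results.

**Nyman's theorem** (Nyman, 1950; see also Borichev and Hedenmalm, 1995). Let $\mathcal K\subset L^1(y_0,\infty)$. Suppose that the Laplace transforms of its members have no common zero in $\operatorname{Re}z\ge0$, and that there is no interval $(y_0,y_0+\delta)$ on which all members vanish a.e. Then the right translates of the members span a dense subspace of $L^1(y_0,\infty)$.

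**Levinson–Beurling theorem** (Koosis, 1988, Ch. VII). Let $\mu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty\rho^{-2}\log|\mu|((\rho,\infty))\,d\rho=-\infty$. If $\widehat\mu$ vanishes on an interval, then $\mu=0$.

**Paley–Wiener–Ingham construction** (Koosis, 1988, Ch. IV). Let $\varrho:[0,\infty)\to(0,1]$ be nonincreasing, with $\int_1^\infty t^{-2}\log\varrho(t)\,dt>-\infty$. Then there is a nonzero function $\psi$ on $\mathbb R$ with compactly supported Fourier transform and $|\psi(t)|\le\varrho(|t|)$.

### A.2 Proofs for Propositions

*Proof of Proposition 1.* The map $(a,b)\mapsto\sigma(a\cdot x-b)$ is Borel from $V$ to the separable space $L^p(P)$. Almost surely, the sampled neurons form a dense subset of the support of their law. A continuous functional vanishes on that support exactly when it annihilates $Q$-almost every neuron. For $h\in L^{p'}(P)$, Hölder's inequality gives $hP\in\mathcal M_k$. The formula now follows from the Hahn–Banach theorem. ∎

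*Proof of Proposition 2.* By Fubini's theorem,
$$\int R[\mu](a,b)\varphi(-b)\,db=\int\sigma(t)\int\varphi(t-a\cdot x)\,d\mu(x)\,dt=\ell\big(\widehat\varphi(\omega)\widehat\mu(\omega a)\big).$$
By dominated convergence, $a\mapsto\widehat\varphi(\omega)\widehat\mu(\omega a)$ is continuous with values in $\mathcal A$. This proves the first claim. The second follows from $\widehat{\mu_u}(\omega)=\widehat\mu(\omega u)$. ∎

*Proof of Proposition 3.* By continuity, it suffices to check (2) for $0<|a|<\lambda$.

In case (a), choose $\theta\in\mathcal D(\mathbb R)$ equal to $1$ near $[-\Omega,\Omega]$ and supported in $|\omega|\le\lambda\Omega/|a|$. Then $\ell(F)=\ell(\theta F)$ for all $F\in\mathcal A$, while $\theta(\omega)\widehat\mu(a\omega)=0$.

In case (b),
$$\ell\big(\widehat\varphi(\omega)\widehat\mu(a\omega)\big)=\chi(a)\,\ell(\chi\widehat{\varphi_a}),\qquad\widehat{\varphi_a}(\omega):=\widehat\varphi(\omega)\widehat\mu_0(a\omega).\tag{4}$$
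The test function $\varphi_a$ is supported in $(-\kappa-\lambda r,\kappa+\lambda r)$, so the right side is zero. ∎

## Appendix B. Proofs for Theorems

### B.1 A Lemma on Half-Line Convolution Equations

**Lemma 1.** *Let $\mathcal K$ be a family of continuous functions on $\mathbb R$ such that $|K(t)|\le C_{K,A}\min(e^t,e^{-At})$ for every $A>0$. Suppose that the functions*
$$G_K(s)=\int K(t)e^{st}dt,\qquad K\in\mathcal K,$$
*have no common zero in $\operatorname{Re}s>-1$. Suppose also that some nonzero $w\in L^\infty(\mathbb R)$ satisfies*
$$\int K(t)w(t+\tau)\,dt=0\qquad\text{for all }\tau\le0,\ K\in\mathcal K.$$
*If $K\in\mathcal K$ satisfies $\log|G_K(s)|\le C\langle s\rangle^{3/2}$ on $\operatorname{Re}s\ge0$, then $K(t)=0$ for all large $t$.*

*Proof.* **Step 1: continuation.** Write $w=w_-+w_+$, with $w_\pm$ supported in $\pm t\ge0$. Put $W_\pm(s)=\int w_\pm(t)e^{-st}dt$ for $\pm\operatorname{Re}s>0$. Then $|W_\pm(s)|\le\|w\|_\infty/|\operatorname{Re}s|$.

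For $K\in\mathcal K$, let $z_\pm(\tau)=\int K(t)w_\pm(t+\tau)\,dt$. As $\tau\to+\infty$, we have $z_-=O(e^{-\tau})$. As $\tau\to-\infty$, the hypothesis gives $z_-=-z_+=O(e^{A\tau})$ for every $A$. Hence
$$U_K(s)=\int z_-(\tau)e^{-s\tau}d\tau$$
is holomorphic in $\operatorname{Re}s>-1$. Both $U_K$ and $G_K$ are bounded on closed vertical strips of finite width in that half-plane.

Fubini's theorem gives $U_K=G_KW_-$ for $-1<\operatorname{Re}s<0$. Since the $G_K$ have no common zero, the quotients $U_K/G_K$ continue $W_-$ to an entire function. For $\operatorname{Re}s>0$, we obtain
$$Z_K(s):=\int_0^\infty(z_-+z_+)(\tau)e^{-s\tau}d\tau=U_K+G_KW_+=G_K\,(W_-+W_+).\tag{5}$$

The function $W_-+W_+$ is not identically zero. Otherwise the entire function $W_-$ would be bounded by $\|w\|_\infty/|\operatorname{Re}s|$ on both sides of the imaginary axis. The sub-mean value inequality for $|W_-|^{1/2}$ on unit discs would make it bounded, hence zero. This would give $w=0$.

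Now fix a nonzero $K$ satisfying the growth condition, and drop the subscript. By (5), $Z\not\equiv0$. Also $Z$ is bounded on every half-plane $\operatorname{Re}s\ge x>0$. Choose $x_1>0$ such that $G$ has no zero on the line $\operatorname{Re}s=x_1$. By (5), the zeros of $G$ to the right of this line satisfy the Blaschke condition.

**Step 2: the logarithmic integral.** For a subharmonic function $q$, put
$$J(q,x)=\int\frac{q(x+it)}{1+t^2}\,dt.$$
Suppose that $q$ is subharmonic near a closed vertical strip and bounded above on it. If $J(q,x)>-\infty$ on one interior line, then the same holds on each boundary line $\operatorname{Re}s=x'$. Indeed, we may assume $q\le0$. Then
$$q(x+it)\le\int\Pi(t-t')\,q(x'+it')\,dt',$$
where $\Pi>0$ is the Poisson kernel of the strip for that boundary line. Integrate in $t$, and use $\int\Pi(t-t')(1+t^2)^{-1}dt\ge c(1+t'^2)^{-1}$.

Apply this to the subharmonic function $q=\log(|G|+|U|)$. On $\operatorname{Re}s=1$, formula (5) gives $q\ge\log|Z|-C$. Since $Z$ is bounded and not identically zero on $\operatorname{Re}s\ge1$, we get $J(q,1)>-\infty$. The strip $[-\frac14,2]$ then yields $J(q,-\frac14)>-\infty$.

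On $\operatorname{Re}s=-\frac14$, we have $|U|=|GW_-|\le C|G|$. Hence $J(\log|G|,-\frac14)>-\infty$. The strip $[-\frac12,x_1]$ now yields $J(\log|G|,x_1)>-\infty$.

**Step 3: factorization.** Normalize $K$ so that $|G|\le1$ on $\operatorname{Re}s=x_1$. In the half-plane $\operatorname{Re}s>x_1$, let $B$ be the Blaschke product of the zeros of $G$. Let $q_1$ be the sum of $\log|B|$ and the Poisson integral of the boundary values of $\log|G|$. Then $q_1\le0$ is subharmonic. The function $H=\log|G|-q_1$ is harmonic and vanishes continuously on the boundary line.

Write $s=x_1-i\rho e^{i\vartheta}$ with $0<\vartheta<\pi$. By reflection,
$$H=\sum_{j\ge1}\gamma_j\rho^j\sin j\vartheta\qquad\text{for all }\rho>0.$$
Fix $s_0$ with $q_1(s_0)>-\infty$. For large $\rho$, harmonic measure from $s_0$ in the half-disc of radius $\rho$ is at least $c\rho^{-1}\sin\vartheta\,d\vartheta$ on the arc. Therefore $\int_0^\pi|q_1|\sin\vartheta\,d\vartheta=O(\rho)$. Together with the growth condition, this gives $\int_0^\pi H^+\sin\vartheta\,d\vartheta=O(\rho^{3/2})$.

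Since $\int_0^\pi H\sin\vartheta\,d\vartheta=\frac\pi2\gamma_1\rho$, we also have $\int_0^\pi|H|\sin\vartheta\,d\vartheta=O(\rho^{3/2})$. The inequality $|\sin j\vartheta|\le j\sin\vartheta$ now forces $\gamma_j=0$ for $j\ge2$. Thus $|G(s)|\le e^{\gamma_1(\operatorname{Re}s-x_1)}$ in the half-plane. By the Paley–Wiener theorem, $K(t)=0$ for $t>\gamma_1$. ∎

### B.2 Theorem 1(i)

Since $\sigma$ is not a polynomial, $\Omega>0$. Sufficiency is Proposition 3(a). Let $\mu\ne0$ be invisible.

**Step 1: passage to logarithmic frequency.** Condition (2) is symmetric under $a\mapsto-a$, so the even and odd parts of $\mu$ are invisible. Let $\mu_1$ be a nonzero one of these, of parity $\epsilon$. Put $w(t)=\widehat\mu_1(\lambda e^{t-1})$, which is bounded and nonzero.

Let $\mathcal Y$ be the Fréchet space of smooth functions supported in $[-1,1]$. For $\varphi\in\mathcal D(I)$ and $\eta\in\mathcal Y$, define
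$$F_t(\omega)=\omega^n\widehat\varphi(\omega)(\operatorname{sgn}\omega)^\epsilon\,\eta(\log|\omega|-t),\qquad K_{\varphi,\eta}(t)=\ell(F_t).$$
The function $F_t$ is supported where $|\omega|\asymp e^t$. By (1), $\|F_t\|_{\mathcal A}\le C_A\min(e^t,e^{-At})$ for every $A$. The integrals of $F_t$ used below therefore converge in $\mathcal A$, and may be computed pointwise in $\omega$. For $\operatorname{Re}s>-1$,
$$\int K_{\varphi,\eta}(t)e^{st}dt=\ell\big(\omega^n(\operatorname{sgn}\omega)^\epsilon|\omega|^s\,\widehat\varphi\big)\int\eta(y)e^{-sy}dy.$$
The multiplier here is allowed, because $n+\operatorname{Re}s>k$. By the hypothesis of (i), these functions have no common zero. Moreover, for $\tau\le0$,
$$\int K_{\varphi,\eta}(t)w(t+\tau)\,dt=\int\eta(y)\,\ell\big(\widehat{D^n\varphi}(\omega)\,\widehat\mu_1(\lambda e^{\tau-y-1}\omega)\big)\,dy=0$$
by (2). So Lemma 1 applies to the family $\{K_{\varphi,\eta}\}$.

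**Step 2: the spectrum of $\sigma$ is compact.** Let $\psi$ be a nonzero real even function of Gevrey class $2$, supported in $(-\kappa/2,\kappa/2)$. Put $\varphi_0(t)=e^{-t^2}(\psi*\psi)(t)$. Then $\varphi_0\in\mathcal D(I)$, $\widehat\varphi_0>0$ everywhere, and every derivative of $\widehat\varphi_0$ is $O(e^{-c|\omega|^{1/2}})$.

For $\varphi\in\{\varphi_0,D\varphi_0\}$, inequality (1) gives $|K_{\varphi,\eta}(t)|\le C\exp(-ce^{t/2})$ for $t\ge0$. Its transform is thus at most $\exp(C\langle s\rangle\log(2+|s|))$ in modulus on $\operatorname{Re}s\ge0$. By Lemma 1, $K_{\varphi,\eta}$ vanishes on a right half-line.

For each integer $j$, the set of $\eta$ for which both kernels vanish on $[j,\infty)$ is a closed subspace of $\mathcal Y$. These subspaces cover $\mathcal Y$, so by Baire's theorem one of them equals $\mathcal Y$. For that $j$, a partition of unity shows that
$$\ell(\omega^n\widehat\varphi_0\,\theta)=\ell(\omega^n\widehat\varphi_0\,\omega\theta)=0$$
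for every test function $\theta$ of parity $\epsilon$ supported in $|\omega|>e^{j+1}$. The functions $\theta$ and $\omega\theta$ span all test functions on that set. Since $\widehat\varphi_0>0$, the distribution $\ell$ vanishes there. Hence $\Omega<\infty$.

**Step 3: the spectral gap of $\mu$.** We have $\sigma=\sigma*\psi_1$, where $\widehat\psi_1\in\mathcal D(\mathbb R)$ equals $1$ near $[-\Omega,\Omega]$. So we may take $\sigma$ entire, with the bound $O(\langle z\rangle^k)$ on horizontal strips. Then $R[\mu](a,\cdot)$ is entire. Consequently (2) holds for all $\varphi\in\mathcal D(\mathbb R)$, and by density for all Schwartz $\varphi$.

For $\eta\in\mathcal D((-\lambda,\lambda))$, the function $F(\omega)=\int\eta(a)\widehat\mu(a\omega)\,da$ is smooth away from $0$, and $F\ell=0$ there. Hence $F(\omega_0)=0$ at a point $\omega_0\in\operatorname{supp}\ell$ with $|\omega_0|=\Omega$. As $\eta$ is arbitrary, $\widehat\mu(a\omega_0)=0$ for all $|a|\le\lambda$. ∎

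### B.3 Theorem 1(ii)

Sufficiency is Proposition 3(b). Let $\mu\ne0$ be invisible, and put $v=\chi_0(D)\sigma$. Since $\sigma$ is not a polynomial, $v\ne0$ and $L<\infty$.

Let $s_0$ be the exponent of $\chi_0$. Choose an integer $N\ge n$ such that $\beta:=N-\operatorname{Re}s_0>k$, and set $\chi_1=\omega^N/\chi_0$. Define a tempered distribution $\nu$ by $\widehat\nu=\chi_1\widehat\mu$. We first prove that
$$\operatorname{supp}\nu\subset[-r,r].\tag{6}$$

**Step 1: moving the multiplier to the activation.** Take $\eta\in\mathcal D((\frac12,1))$, and define
$$\widehat{\nu_\eta}(\omega)=\chi_1(\omega)\int\eta(y)\widehat\mu(y\omega)\,dy.$$
Substituting $y\omega$ as the integration variable shows that $|\partial^j\widehat{\nu_\eta}(\omega)|\le C_j|\omega|^{\beta-j}$ for all $j$. A smooth dyadic partition in $\omega$ therefore gives $\nu_\eta=\sum_{l\in\mathbb Z}\nu_l$, with Schwartz functions satisfying
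$$|\nu_l(x)|\le C_A2^{l(1+\beta)}\langle2^lx\rangle^{-A},\qquad\sum_l|\nu_l(x)|\le C|x|^{-1-\beta}.$$
In particular, $\nu_\eta$ is a continuous function away from $0$, bounded by $C|x|^{-1-\beta}$.

Fix $0<\kappa'<\kappa$. For $\varphi\in\mathcal D((-\kappa',\kappa'))$, put
$$v_\varphi(t)=\ell(\chi_0\widehat\varphi\,e^{-i\omega t})=\chi_0(-1)\langle v,\varphi(\cdot-t)\rangle.$$
This function is smooth, is $O(\langle t\rangle^k)$, and vanishes for $|t|\le L-\kappa'$. It also satisfies $v_{\varphi'}=-v_\varphi'$. For $0<|a|\le\lambda$, Fubini's theorem gives
$$\int v_\varphi(ax)\nu_l(x)\,dx=\ell\big(\chi_0\widehat\varphi\,\widehat{\nu_l}(a\omega)\big).$$
We sum over $l$. The left side converges absolutely, since $\beta>k$ and $v_\varphi$ vanishes near $0$. The arguments of $\ell$ on the right are summable in $\mathcal A$, by (1) and $N\ge n$. Using (2), we obtain
$$\int v_\varphi(ax)\nu_\eta(x)\,dx=\chi_1(a)\int\eta(y)\,\ell\big(\widehat{D^N\varphi}(\omega)\widehat\mu(ay\omega)\big)\,dy=0.\tag{7}$$

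**Step 2: support.** Fix $\epsilon\in\{0,1\}$, and write $g^\epsilon(t)=g(t)+(-1)^\epsilon g(-t)$. Define
$$K_\varphi(y)=e^{-\beta y}v_\varphi^\epsilon(e^y),\qquad w(y)=e^{(1+\beta)y}\nu_\eta^\epsilon(e^y/\lambda),\qquad y_0=\log(L-\kappa').$$
Then $w$ is bounded, and $K_\varphi$ is integrable and vanishes for $y<y_0$. Equation (7) with $a=\pm\lambda e^{-\tau}$ becomes
$$\int K_\varphi(y-\tau)w(y)\,dy=0\qquad(\tau\ge0).$$
We check the two hypotheses of Nyman's theorem.

Suppose that all the Laplace transforms vanish at some $z$ with $\operatorname{Re}z\ge0$. This means that
$$\int_{\mathbb R}v_\varphi(t)(\operatorname{sgn}t)^\epsilon|t|^{-1-\beta-z}dt=0\qquad\text{for all }\varphi.$$
Replace $\varphi$ by $\varphi^{(j)}$ and integrate by parts. The same integral then vanishes with an extra factor $t^{-j}$, for every $j\ge0$. Under $t\mapsto1/t$, the integrand becomes a finite measure with compact support and vanishing moments. Hence $v_\varphi=0$ for all $\varphi$, contradicting $v\ne0$.

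Next suppose that every $v_\varphi^\epsilon$ vanishes on $|t|<t_1$. Since $(v_{\varphi'})^\epsilon=-(v_\varphi^{1-\epsilon})'$ and $v_\varphi$ vanishes near $0$, every $v_\varphi^{1-\epsilon}$ vanishes there too. Thus $v=0$ on $|t|<t_1+\kappa'$, and so $t_1\le L-\kappa'$.

Nyman's theorem now gives $w=0$ on $(y_0,\infty)$. Using both parities, $\nu_\eta=0$ on $|x|>(L-\kappa')/\lambda$. Let $\kappa'\uparrow\kappa$, and let $\eta$ run through an approximate identity at $1$. Then $\nu_\eta\to\nu$ as tempered distributions, which proves (6).

**Step 3: the leading multiplier.** By (6) and the Paley–Wiener–Schwartz theorem, $\widehat\nu=\omega^j\widehat\mu_0$ for some $j\ge0$, where $\operatorname{supp}\mu_0\subset[-r,r]$ and $\widehat\mu_0(0)\ne0$. Thus $\widehat\mu=\chi\widehat\mu_0$ with $\chi=\omega^{j-N}\chi_0$.

Since $\widehat\mu$ is continuous at $0$, either $\chi=1$ or the exponent $s$ of $\chi$ has positive real part. In the latter case, take a smooth cutoff $\theta$ with small support, equal to $1$ near $0$. Then $\chi\theta=\widehat\mu\cdot(\theta/\widehat\mu_0)\in\mathcal A$. At infinity, the inverse Fourier transform of $\chi\theta$ equals (3) up to a rapidly decreasing term. Therefore $c_\chi=0$ or $\operatorname{Re}s>k$. In all cases, $\chi$ is allowed.

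Finally, (2) and (4) give $\ell(\chi\widehat{\varphi_a})=0$ for $0<|a|\le\lambda$. As $a\to0$, $\varphi_a\to\widehat\mu_0(0)\varphi$ in $\mathcal D(\mathbb R)$. Hence $\chi(D)\sigma=0$ on $I$. Since $D^N\chi(D)\sigma=D^jv$, the distribution $\chi(D)\sigma$ is a polynomial on $(-L,L)$. It therefore vanishes on that whole interval. ∎

### B.4 Theorem 2

If $|\psi|\le C\langle x\rangle^{-N}$, then $\psi\,dx=hP$ with $h$ bounded. If $\psi\,dx$ is also invisible, Proposition 1 gives $\int f\psi\,dx=0$. Note that $f\langle x\rangle^{-N}$ is Lebesgue integrable, so $f$ is a tempered distribution.

For (i), take any $\psi$ with $\widehat\psi\in\mathcal D(\{|\xi|>\lambda\Omega\})$. It is invisible by Propositions 2 and 3(a).

For (ii), let $r=(L-\kappa)/\lambda$, and take
$$\psi=(-\Delta)^{s/2+j}\psi_0,\qquad\psi_0\in\mathcal D(\{|x|<r\}).\tag{8}$$
Away from the origin, the kernel of this operator is $c_j|x|^{-m-s-2j}$. So $|\psi|\le C\langle x\rangle^{-N}$ for large $j$. Since $\widehat\psi(\omega u)=|\omega|^{s+2j}\widehat\psi_0(\omega u)$, the measure $\psi\,dx$ is invisible by Propositions 2 and 3(b). This proves (ii).

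For the last assertion, let $f$ vanish near $0$ and satisfy $\mathcal E(f)=0$. In case (i), $f$ agrees a.e. with an entire function, so $f=0$ a.e.

In case (ii), $s$ is not an even integer, because $\sigma$ is not in (Pol). Hence $c_j\ne0$. For $x$ in a small ball around $0$ and all $j\ge j_0$, we get
$$\int f(y)|x-y|^{-m-s-2j}dy=0.$$
The image of $f(y)|x-y|^{-m-s-2j_0}dy$ under $y\mapsto|x-y|^{-2}$ is thus a compactly supported measure with vanishing moments, so it is zero. It follows that $\int f(y)e^{-|x-y|^2}dy=0$ in the small ball, and by analyticity for all $x$. Taking Fourier transforms gives $f=0$ a.e. ∎

### B.5 Theorem 3

**Step 1: there are no other obstructions.** Suppose that the network is not universal. By Proposition 1, there is a nonzero invisible measure $\mu=hP$ with $h\in L^{p'}(P)$. If $\sigma$ is a polynomial, it is in (Pol), so assume that it is not.

Since $R[\delta_0](a,b)=\sigma(-b)$, assumption (A1) shows that $\mu$ is not a multiple of $\delta_0$. So $\widehat{\mu_u}$ is nonconstant for some unit vector $u$. The measure $\mu_u$ is invisible, and Hölder's inequality gives
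$$|\mu_u|((\rho,\infty))\le\|h\|_{L^{p'}(P)}\,T(\rho)^{1/p}\qquad(\rho>0).\tag{9}$$
We apply Theorem 1 to $\mu_u$.

In case (i), $\sigma$ is in (Band), and $\widehat{\mu_u}$ vanishes on an interval. By (9) and the Levinson–Beurling theorem, the tail of $P$ is not light.

In case (ii), $\widehat{\mu_u}=\chi\widehat\mu_0$. Here $r>0$. Otherwise $\widehat\mu_0$ would be a polynomial, and the bounded function $\chi\widehat\mu_0$ would be constant. Thus $L>\kappa$. If $\chi$ is local, then $\sigma$ is in (Pol).

Suppose that $\chi$ is not local, with exponent $s$. By (3), $\mu_u$ has density
$$c_\chi\widehat\mu_0(0)\,x^{-1-s}\big(1+O(1/x)\big)\qquad(x\to+\infty).$$
By (9), the tail of $P$ is power law. Multiplying $\chi$ by $\omega$ if it is odd, and renaming the exponent, we have $|D|^s\sigma=0$ on $(-L,L)$ with $\operatorname{Re}s>k$.

It remains to see that $s$ is real. Since $\sigma$ is real, $|D|^{\bar s}\sigma=0$ on $(-L,L)$ as well. Take $\psi_0\in\mathcal D((-r,r))$ with nonzero integral. By Proposition 3(b), $|D|^{\bar s}\psi_0$ is invisible. Theorem 1(ii), with $\chi_0=|\omega|^s$, gives
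$$|\omega|^{\bar s}\widehat\psi_0(\omega)=\omega^j|\omega|^sE(\omega),$$
where $j\in\mathbb Z$ and $E$ is entire with $E(0)\ne0$. Letting $\omega\downarrow0$ yields $\bar s=s+j$. So $s$ is real, and $\sigma$ is in (Frac).

**Step 2: each obstruction occurs.** Let $P$ be regular, and put $\varrho(t)=\langle t\rangle^{-N}T(Nt)^N$. In each case we construct a nonzero invisible $\psi\,dx$ with $|\psi(x)|\le C\varrho(|x|)$ and $\int\psi=0$. Then $\psi\,dx=hP$ with $h$ bounded.

1. For (Pol), take $\psi=\Delta^j\psi_0$, with $j$ large and $\psi_0$ a nonzero test function supported in a small ball around $0$. On such a ball $\varrho$ is bounded below, because $P\ne\delta_0$. Propositions 2 and 3(b) apply.

2. For (Band), the tail is not light, so $\varrho$ is positive and has a convergent logarithmic integral. The Paley–Wiener–Ingham construction gives a nonzero $\psi_1$ with compact spectrum and $|\psi_1(t)|\le\varrho(\sqrt m\,|t|)$. Put $\psi(x)=e^{i\xi_0\cdot x}\prod_{i=1}^m\psi_1(x_i)$. Then $|\psi(x)|\le\varrho(|x|)$. For large $|\xi_0|$, the transform $\widehat\psi$ vanishes on any prescribed ball around $0$. Propositions 2 and 3(a) apply.

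3. For (Frac), the power-law tail gives $\varrho(t)\ge c\langle t\rangle^{-N'}$ for some $N'$. Take $\psi$ as in (8), with $\psi_0\neq0$ and $j$ large.

Finally, $R[\psi\,dx]$ is continuous on $\{a\ne0\}$, because invertible affine changes of variable act continuously on $L^1(\langle x\rangle^kdx)$. It vanishes at $a=0$ because $\int\psi=0$. So it vanishes at every point of $V$. ∎

### B.6 Corollary 1

In both cases $\sigma$ is not in (Band), and in particular is not a polynomial. By Theorem 3, it suffices to exclude (Frac). Suppose that $v=|D|^s\sigma$ vanishes on $I$.

(i) Take a large even integer $N$, and put $\beta=N-s$. For $\varphi\in\mathcal D(I)$,
$$\langle D^N\sigma,\varphi\rangle=\langle v,|D|^\beta\varphi\rangle.$$
Indeed, the identity holds for each dyadic frequency piece of $\varphi$. For large $N$, the sum on the left converges by (1), and the sum on the right converges in a Schwartz seminorm that controls $v$. By (3), $D^N\sigma$ equals $c\langle v,|\cdot-y|^{-1-\beta}\rangle$ at $y\in I$. Since $v$ vanishes on $I$, this expression is real-analytic in $y$. So $\sigma$ is real-analytic on $I$, a contradiction.

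(ii) The kernel of $|D|^s$ is the sum of a compactly supported distribution and a function in $L^1(\langle t\rangle^kdt)$. Hence $v$ is holomorphic in a strip. As it vanishes on $I$, it vanishes identically. So $\sigma$ is a polynomial, a contradiction. ∎
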